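\documentclass{amsproc}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title[Complexity of Two-Phase Membrane Control]{Complexity Bounds for Optimal Control of the Two-Phase Membrane Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of solving globally the control problem for the two-phase membrane posed by Bozorgnia and Kungurtsev. The data are fixed: a smooth bounded domain, positive Lipschitz coefficients, smooth boundary values that change sign, and a positive weight on the control. The only input is the target, a step function of mesh $1/N$ bounded by $N$. In dimension $n\ge3$, approximating the optimal value is NP-hard for every choice of the data. In the plane, again for every choice of the data, the Exponential Time Hypothesis excludes running time $\exp(o(\log^2N/\log\log N))$. The planar bound is sharp up to the power of the logarithm: for polynomial-time computable data, a control whose cost is within $1/N$ of the minimum can be found in time $\exp(O(\log^8N))$, with no assumption on the free boundary.
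\end{abstract}
\maketitle

\section{Introduction}

\subsection*{Notation}
The following conventions hold in all sections.
\begin{itemize}
\item $\Omega\subset\R^n$, $n\ge2$, is bounded, open and connected, with smooth boundary.
\item $f_\pm$ are positive Lipschitz functions on $\overline\Omega$, and $F=f_++f_-$.
\item $g\in C^2(\overline\Omega)$ takes both signs on $\partial\Omega$, and $\lambda>0$.
\item $(\Omega,f_\pm,g,\lambda)$ are the \emph{data}. Constants may depend on them.
\item $x=(x',x_n)$, $u^\pm=\max(\pm u,0)$, and $[\,\cdot\,]_\alpha$ is the H\"older seminorm.
\item $\G$ is the inverse of $-\Delta$ in $\Omega$ with zero boundary values.
\end{itemize}

\bigskip

The two-phase membrane problem describes, among other things, a temperature regulated by heaters and coolers of limited power \cite{PSU}. Steering this temperature towards a given profile is a nonconvex problem, so a solution of the first-order conditions need not be optimal. We ask how much work a global optimum requires.

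In \cite{BK}, Bozorgnia and Kungurtsev formulate this control problem. They treat the existence of optimal controls, the Lipschitz continuity of the control-to-state map, and a smooth regularization with its optimality system. They leave convergent numerical methods to future work.

For the one-phase obstacle problem, Ahmad Ali, Deckelnick and Hinze \cite{ADH} give a condition under which a stationary point is a global minimizer, and Christof and Wachsmuth \cite{CW} find a convex reformulation for subharmonic obstacles. Tracking problems with several global minimizers appear in \cite{CH,Pi}. These works do not bound the cost of global optimization. Classical hardness results for nonconvex programs, such as \cite{MK}, take the whole program as input, whereas here the equation is fixed.

The problem of \cite{BK} is as follows. A control belongs to
\[
U_{ad}=\{\phi\in L^2(\Omega):-f_-\le\phi\le f_+\},
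\]
and its state $u=T(\phi)$ solves
\begin{equation}\label{state}
\Delta u=(f_+-\phi)\chi_{\{u>0\}}-(f_-+\phi)\chi_{\{u<0\}}\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
\end{equation}
\textbf{Problem (P).} Given a target $z$, find
\[
J^*(z)=\inf_{\phi\in U_{ad}}J(\phi),\qquad
J(\phi)=\frac12\int_\Omega(T(\phi)-z)^2\,dx+\frac\lambda2\int_\Omega\phi^2\,dx .
\]

We fix the data and let $z$ be a step function of mesh $1/N$ with $|z|\le N$. We write ETH for the Exponential Time Hypothesis. The results are these.
\begin{itemize}
\item[a)] If $n\ge3$, computing $J^*(z)$ up to any fixed additive error is NP-hard under Turing reductions (Theorem \ref{high}).
\item[b)] If $n=2$ and ETH holds, the same task cannot be done in time $\exp(o(\log^2N/\log\log N))$ (Theorem \ref{low}).
\item[c)] If $n=2$ and the data are polynomial-time computable, (P) can be solved to accuracy $1/N$ in time $\exp(O(\log^8N))$ (Theorem \ref{upper}).
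\end{itemize}
Under ETH, therefore, no choice of the data admits a polynomial-time global method, and for polynomial-time computable data (P) is NP-hard exactly when $n\ge3$.

The threshold comes from the particular bounds in $U_{ad}$, which make $|u|$ subharmonic. In the plane this forces every point to be joined to $\partial\Omega$ by a short chain of squares on which a nearly optimal state is easy to describe, however irregular the free boundary is. The lower bounds come from the interface between the two phases, which a suitable target confines to prescribed tracks.

Section 2 collects facts on the state equation and fixes the model of computation. Section 3 constructs the targets, and Section 4 proves the lower bounds. Section 5 gives the planar algorithm.

\section{Background and Problem Setting}

\subsection{The state equation}
Let $\beta(x,t)$ be $\{f_+(x)\}$ for $t>0$, $[-f_-(x),f_+(x)]$ for $t=0$, and $\{-f_-(x)\}$ for $t<0$. For $\phi\in U_{ad}$, the function $u=T(\phi)$ is the minimizer of $\int_\Omega(\frac12|\nabla v|^2+f_+v^++f_-v^--\phi v)$ over $g+H^1_0(\Omega)$. It is characterized by
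\[
\Delta u=b-\phi,\qquad b(x)\in\beta(x,u(x)).
\]
This agrees with \eqref{state} because $\Delta u=0$ a.e.\ on $\{u=0\}$. We call these functions \emph{states}. Fix $\alpha=1-\frac1{100n}$. By the $W^{2,p}$ estimates and the definition of $U_{ad}$, every state satisfies
\begin{equation}\label{basic}
\|u\|_{C^{1,\alpha}(\overline\Omega)}\le C,\qquad -F\chi_{\{u<0\}}\le\Delta u\le F\chi_{\{u>0\}} .
\end{equation}
In particular, $|u|$ is subharmonic. We use the comparison principle in the following form.

\begin{lemma}\label{comp}
Let $D\subset\Omega$ be open and $\sigma\ge0$. Let $u_1,u_2\in H^1(D)$ satisfy $\Delta u_i=b_i-\phi_i$ with $b_i,\phi_i$ bounded. Suppose that $(u_1-u_2-\sigma)^+\in H^1_0(D)$ and that $b_1\ge b_2$ on $\{u_1>u_2+\sigma\}$. Then $u_1-u_2\le\sigma+\G(\chi_D(\phi_1-\phi_2)^+)$.
\end{lemma}
\begin{proof}
Let $w$ be the left side minus the right side. Then $w^+\in H^1_0(D)$ and $\Delta w\ge0$ on $\{w>0\}$. Testing with $w^+$ gives $w^+=0$.
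\end{proof}

As in \cite{BK}, let $\chi^\varepsilon$ be smooth and nondecreasing, with $\chi^\varepsilon(t)=1$ for $t\ge\varepsilon$ and $\chi^\varepsilon(t)+\chi^\varepsilon(-t)=1$. Replacing $\beta$ by $\beta^\varepsilon(x,t)=f_+\chi^\varepsilon(t)-f_-\chi^\varepsilon(-t)$ defines the map $T^\varepsilon$ and Problem $(P^\varepsilon)$. Lemma \ref{comp} gives
\begin{equation}\label{stab}
T(\phi_1)-T(\phi_2)\le\G(\phi_1-\phi_2)^+,\qquad |T^\varepsilon(\phi)-T(\phi)|\le\varepsilon .
\end{equation}

\subsection{The largest state}
By \eqref{stab}, every state lies below $\bar u=T(f_+)$. The next lemma provides a regular piece of its free boundary.

\begin{lemma}\label{near}
After a rigid motion, $\bar u(0)=0$ and $\nabla\bar u(0)=ae_n$ with $a>0$. Moreover, there are a cube $Q=(-r,r)^n\Subset\Omega$ and $\eta_0>0$ such that every state with $\int_Q(\bar u-u)\le\eta_0$ has $\partial_nu\ge a/2$ in $Q$, and its zero set in $Q$ is a graph $x_n=\eta_u(x')$ over $(-r,r)^{n-1}$ with $\|\eta_u\|_{C^{1,\alpha}}\le C$.
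\end{lemma}
\begin{proof}
Since $g$ changes sign and $\Omega$ is connected, some ball in $\{\bar u>0\}$ touches $\{\bar u=0\}$ at a point of $\Omega$. In this ball $\bar u$ is harmonic, so Hopf's lemma gives the first claim. Choose $r$ so small that $\partial_n\bar u>3a/4$ on $\overline Q$ and $\pm\bar u>0$ on the faces $x_n=\pm r$. By \eqref{basic} and compactness, states close to $\bar u$ in $L^1(Q)$ are close to it in $C^1(\overline Q)$. The implicit function theorem gives the rest.
\end{proof}

We use these coordinates in Sections 3 and 4, and call a state \emph{near} if $\int_Q(\bar u-u)\le\eta_0$.

\subsection{The computational problem}
Let $N$ be a power of $2$. A \emph{target of size $N$} is constant on the cubes of the grid $N^{-1}\Z^n$ (in the original coordinates) and has values in $N^{-1}\Z\cap[-N,N]$. It is given by the table of its values. An \emph{oracle} returns $J^*(z)$ up to some fixed additive error.

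A \emph{formula of size $\nu$} is a 3-CNF formula with at most $\nu$ variables and $\nu$ clauses. By \cite{IPZ}, ETH implies that satisfiability of such formulas cannot be decided in time $2^{o(\nu)}$.

The data are \emph{polynomial-time computable} if, in time $N^{O(1)}$, one can evaluate $f_\pm$, $g$ and $\lambda$ within $1/N$ and decide whether a closed cube of the grid $N^{-1}\Z^n$ lies in $\Omega$. This is assumed only in Section 5.

Put $\Sp(z)=\sup_{\phi\in U_{ad}}\int_\Omega z\,T(\phi)\,dx$. This function is positively homogeneous and Lipschitz on $L^1(\Omega)$.

\begin{lemma}\label{oracle}
Fix a compact set $K\subset\Omega$. With an oracle one can compute, within $1/N$ and in time $N^{O(1)}$, the values of $\bar u$ on $K$ and the number $\Sp(z)$ for any target $z$ of size $N$ supported in $K$.
\end{lemma}
\begin{proof}
States and controls are uniformly bounded, so $J^*(z)=\frac12\|z\|_{L^2}^2-\Sp(z)+O(1)$. Apply this to $N^2z$ and divide by $N^2$. Since $\bar u$ is the largest state, its mean over a small cube $P$ equals $\Sp(|P|^{-1}\chi_P)$.
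\end{proof}

\section{Steering the Free Boundary by the Target}

In this section we use the oracle to test whether the free boundary can follow given tracks. Let $M$ be a large integer, and put $\Lambda=M^{16}$, $R=[-\Lambda,\Lambda]^{n-1}$ and $d=\min(n-1,2)$. A \emph{pattern of size $M$} consists of
\begin{itemize}
\item a set $\mathcal A_e$ of allowed pairs of integers from $[-M,M]$ for each edge $e$ of the grid graph $\Z^d\cap[-\Lambda,\Lambda]^d$;
\item a function $\gamma_*$ with $\|\gamma_*\|_{C^{1,\alpha}(R)}\le M$, which can be evaluated within $t$ in time polynomial in $M/t$.
\end{itemize}
An integer labeling $s=(s_l)$ of the nodes is \emph{legal} if every edge carries an allowed pair. Let $\omega(t)=1-3t^2+2|t|^3$ for $|t|\le1$ and $\omega=0$ elsewhere. Then $\omega\in C^{1,1}$, and its integer translates sum to $1$. Set
\[
\gamma_s(y')=\sum_l s_l\prod_{i\le d}\omega(y_i-l_i).
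\]
On a closed unit cube of $R$ with integer vertices, called a \emph{cell}, $\gamma_s$ depends on the labels of $2^d$ nodes. The \emph{tracks} of the cell are the functions obtained when the edges between these nodes carry allowed pairs.

\begin{proposition}\label{test}
For large $M$ there is a test for patterns of size $M$ with the following properties. It runs in time $M^{O(1)}$, using an oracle and $O(\log M)$ digits of finitely many fixed real numbers.
\begin{itemize}
\item[(i)] It accepts if there are a legal $s$ and $V\in C(\R^n)$ with
\[
0\le-\Delta V\le M,\qquad|V(y)|\le M\log(2+|y|),\qquad V(\cdot,0)=\gamma_*+\gamma_s\ \text{ on }R .
\]
\item[(ii)] If it accepts, there is a legal $s$. For $n=2$ there are, in addition, a number $|c|\le M^2$ and a nonnegative superharmonic $W\in C(\overline B_\Lambda)$ with
\[
|W(\cdot,0)-c-\gamma_*-\gamma_s|\le M^{-2}\ \text{ on }R .
\]
\end{itemize}
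\end{proposition}

\begin{proof}
Put $\delta=M^{-\kappa}$ and $L=\delta^{100n}$, so that $L^{\alpha}=L/\delta$. We write $X\lesssim Y$ if $X\le M^CY$ with $C$ independent of $M$ and $\kappa$. The integer $\kappa$ is fixed so large that $\delta^{-1/4}$ exceeds all such factors $M^C$ below. Then $M$ is taken so large that $|\log L|\le M^{1/2}$.

For a near state define
\begin{gather*}
V_u(y)=M^2L^{-2}(\bar u-u)(Ly),\qquad Y_u(y')=L^{-1}\eta_u(Ly'),\\
\theta_u(y')=V_u(y',Y_u(y'))=M^2L^{-2}\,\bar u(Ly',\eta_u(Ly')).
\end{gather*}
Both $V_u$ and $\theta_u$ are nonnegative. We have $|\eta_{\bar u}(x')|\le C|x'|^{1+\alpha}$ and $\partial_n\bar u\ge a/2$. Together with \eqref{basic} and Lemma \ref{near}, this gives
\begin{equation}\label{resc}
[\nabla V_u]_\alpha+[\nabla\theta_u]_\alpha\lesssim\delta^{-1},\qquad |Y_u|\lesssim L/\delta+L\theta_u\ \text{ on }R .
\end{equation}

\emph{Step 1: the test.} Fix an offset $c\in L\Z\cap[-M^2,M^2]$. Let $\varphi$ be a $C^2$ piecewise polynomial cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. On each cell put
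\[
\rho(y',t)=1-\prod_{k}\Big(1-\varphi\Big(\frac{t-c-\gamma_*(y')-k(y')}{L^{1/2}}\Big)\Big),
\]
where $k$ runs over the tracks of the cell. Let $\Theta(x)=\rho(x'/L,M^2L^{-2}\bar u(x))$ for $x\in Q$ with $x'\in LR$, and $\Theta=0$ elsewhere. Set $\zeta=-L^{1-n}\partial_n\Theta$. On the support of $\Theta$ we have $|x|\lesssim L$ and $|\bar u|\lesssim L^2$. Integration in $x_n$ shows that
\[
E:=\int\zeta^-=\int\zeta^+=\frac12\int_R\int_\R|\partial_t\rho|\,dt\,dy'\lesssim1,
\qquad
\int\zeta\chi_{\{u>0\}}=\int_R\rho(y',\theta_u)\,dy'
\]
for every near state. For such a state, \eqref{basic} gives
\begin{equation}\label{bang}
\zeta\Delta u\le F(\zeta^-+\zeta\chi_{\{u>0\}})\quad\text{a.e.}
\end{equation}
Equality holds if $\phi=-f_-$ on $\{\zeta>0\}$ and $\phi=f_+$ on $\{\zeta<0\}$. Define
\[
G_c(u)=\int\zeta\Delta u-L^{-1}\int_Q(\bar u-u)-F(0)(E+|R|).
\]
If $u$ is not near, then $G_c(u)\le M^C-\eta_0/L<-1$. If $u$ is near, then
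\begin{equation}\label{gain}
G_c(u)\le-F(0)\int_R\big(1-\rho(y',\theta_u)\big)\,dy'+M^CL .
\end{equation}
The test computes $\sup_uG_c(u)$ within $L$ for every offset. It accepts if one of the results is at least $-L^{1/2}$.

This takes polynomial time. Over each cell, $\zeta$ is H\"older continuous with norm polynomial in $1/L$. Hence a mollifier $\varrho$ at a polynomially small scale gives $\|\zeta-\zeta*\varrho\|_{L^1}\le L^2$. Since $\Delta u$ is bounded,
\[
\sup_uG_c=\Sp\big(L^{-1}\chi_Q-L^{1-n}\,\Theta*\partial_n\Delta\varrho\big)-L^{-1}\int_Q\bar u-F(0)(E+|R|)+O(L^2).
\]
Riemann sums and Lemma \ref{oracle} evaluate the right side. They require only polynomially accurate values of $\bar u$, $\gamma_*$, $F(0)$ and the coefficients of the rigid motion.

\emph{Step 2: proof of (i).} Put $v(x)=M^{-2}L^2V(x/L)$ and $\psi=-\Delta v\in[0,1/M]$. Then $f_+-\psi\in U_{ad}$, and $|v|\le CM^{-1/2}L^2$ in $\Omega$. By \eqref{stab}, the state $u_1=T(f_+-\psi)$ satisfies
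\[
0\le\bar u-u_1\le\G\psi\le2\sup_\Omega|v|\le L^2 .
\]
The function $w=\bar u-u_1-v$ therefore has $|\Delta w|\le F\chi_{\{0\le\bar u\le L^2\}}$. In $Q$, this set is a layer of thickness $CL^2$ along a graph. Over such a layer the integral of $|x-\xi|^{1-n}$ in $\xi$ is at most $CL^2|\log L|$. Thus $|\nabla w|\le CL^2|\log L|$ in $\frac12Q$. Also $|M^2L^{-2}w(0)|\le CM^{3/2}$. Taking the offset $c$ nearest to $M^2L^{-2}w(0)$, we obtain
\[
|V_{u_1}-V-c|\lesssim L\quad\text{on }R\times[-1,1].
\]

Form $\zeta$ with this offset, and change the control on $\{\zeta\ne0\}$ so that \eqref{bang} becomes an equality. The change takes place in a layer of width $\lesssim L$ and thickness $\lesssim L^2$, whose Green potential is $\lesssim L^3$. By \eqref{stab}, the new state $u$ has $|u-u_1|\lesssim L^3$, so it is near. Interior estimates give $|\nabla V|\lesssim1$ on $R\times[-1,1]$. With \eqref{resc} we get
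\[
|\theta_u-c-\gamma_*-\gamma_s|\lesssim L/\delta\quad\text{on }R .
\]
Hence $\rho(y',\theta_u)=1$ on $R$. Since $\bar u-u\lesssim L^2$, it follows that $G_c(u)\ge-M^CL$, and the test accepts.

\emph{Step 3: finding a legal labeling.} Suppose the test accepts. Then $G_c(u)\ge-2L^{1/2}$ for some $c$ and some near state $u$. Put $\theta=\theta_u-c-\gamma_*$. By \eqref{gain}, $\theta$ is within $2L^{1/2}$ of a track outside a set of measure $\lesssim L^{1/2}=\delta^{50n}$.

A nonnegative function $v$ on $B_1(y)$ satisfies
\begin{equation}\label{glaeser}
|\nabla v(y)|\le v(y)+[\nabla v]_\alpha .
\end{equation}
Apply this to $\theta_u$ at a nonexceptional point. With \eqref{resc} it gives $|\nabla\theta|\lesssim\delta^{-1}$ on $R$. Every point of a cell is at distance $\lesssim\delta^{50}$ from a nonexceptional point of that cell. So at \emph{every} point of a cell, $\theta$ is at distance $\lesssim\delta^{49}$ from one of its tracks.

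Parametrize an edge $e$ by $t\in[0,1]$, setting the coordinates beyond the first $d$ to zero. Along $e$ each track has the form $k=i\omega+j(1-\omega)$ with $(i,j)\in\mathcal A_e$. Fix $t\in[\delta,1-\delta]$. At two of the points $t+l\delta^{20}$, $0\le l\le|\mathcal A_e|$, the function $\theta$ is close to the same $k$. Between them there is a point where $|\theta'-k'|\lesssim\delta^{29}$. By \eqref{resc},
\begin{equation}\label{jet}
|\theta(t)-k(t)|+|\theta'(t)-k'(t)|\le M^C\delta^{18}\le\delta .
\end{equation}

On $[\delta,1-\delta]$, two different functions $k$ either differ by a nonzero integer or have slopes at least $|\omega'|\ge3\delta$ apart. The closed sets on which the left side of \eqref{jet} is at most $\delta$ are therefore disjoint for different $k$. They cover the interval, so a single $k$ works throughout.

On the two remaining end intervals $|\theta'|\lesssim\delta^{\alpha-1}$. Hence $|\theta-k|\lesssim\delta^{\alpha}$ on all of $e$. Rounding $\theta$ at the nodes now gives a legal $s$, with $|\theta-\gamma_s|\lesssim\delta^\alpha$ on every edge.

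\emph{Step 4: the case $n=2$.} Here the edges cover $R$, so $\theta_u\lesssim1$ and $|Y_u|\lesssim L/\delta$ on $R$. Applying \eqref{glaeser} to $V_u$ at $(y_1,Y_u(y_1))$ gives $|V_u(\cdot,0)-\theta_u|\lesssim L\delta^{-2}$.

Since $\phi\le f_+$, we have $\Delta(\bar u-u)\le F\chi_{\{u\le0\le\bar u\}}$. Thus $\Delta V_u\le CM^2\chi_\Sigma$ in $B_\Lambda$, where $\Sigma$ is a horizontal strip of width $\lesssim L/\delta$. The Green potential of $CM^2\chi_\Sigma$ in $B_\Lambda$ is $\lesssim L/\delta$. Adding it to $V_u$ gives $W$.
\end{proof}

The digits used by the test can be dispensed with, by an argument of Karp and Lipton \cite{KL}.

\begin{lemma}\label{advice}
Suppose that each formula of size $\nu$ can be converted, in time $M^{O(1)}$, into a pattern of size $M=M(\nu)\ge\nu$ that the test accepts exactly when the formula is satisfiable. Then satisfiability can be decided in time $M^{O(1)}$ with an oracle alone.
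\end{lemma}
\begin{proof}
Try all $M^{O(1)}$ choices of the digits. For each choice, use the test, stopped at its time bound, to fix the variables one at a time. Check the resulting assignment directly. If the formula is satisfiable, the correct digits produce a satisfying assignment.
\end{proof}

\section{Lower Bounds}

\subsection{Dimension at least three}
Here the interface has room for a two-dimensional grid, and legality alone is hard to decide.

\begin{theorem}\label{high}
Let $n\ge3$ and fix any data. Computing $J^*(z)$ up to a fixed additive error, for targets of size $N$, is NP-hard under polynomial-time Turing reductions. Under ETH there is $c_0>0$ such that it cannot be done in time $\exp(O(N^{c_0}))$.
\end{theorem}
\begin{proof}
Pad a formula so that it has exactly $\nu$ variables and $\nu$ clauses, with $\nu$ large. At a node $(i,j)\in\{1,\dots,\nu\}^2$ we use the labels $1,\dots,6$, read as pairs $(b,k)\in\{0,1\}\times\{1,2,3\}$. All other nodes must have label $0$.

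Neighbors with the same $i$ must have the same $b$, and neighbors with the same $j$ must have the same $k$. The pair $(b,k)$ is forbidden at $(i,j)$ if the $k$th literal of clause $j$ involves variable $i$ and is false when that variable equals $b$. All of these are conditions on edges. A legal labeling is an assignment together with a true literal in each clause.

For legal $s$, the function $\gamma_s(y_1,y_2)\omega(y_n)$ is supported in the ball $B_{4\nu}$ of $\R^3$, and its Laplacian is bounded by an absolute constant $C_0$. Let $V_*(y_1,y_2,y_n)$ be the Newtonian potential in $\R^3$ with $-\Delta V_*=C_0\chi_{B_{4\nu}}$. Take $\gamma_*=V_*|_{y_n=0}$ and $M=\nu^3$. Then $V=V_*+\gamma_s\,\omega(y_n)$ satisfies Proposition \ref{test}(i).

So the test accepts exactly when the formula is satisfiable. Lemma \ref{advice} decides satisfiability in time $\nu^{O(1)}$, with targets of size $\nu^{O(1)}$. Both claims follow.
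\end{proof}

\subsection{Dimension two}
Now the grid is a path, and legality is easy to decide. We use instead the classical fact that the trace of a superharmonic function on a line obeys nonlocal linear inequalities. About $\log N/\log\log N$ of them can be prescribed independently, each with about $\log N$ digits.

\begin{theorem}\label{low}
Let $n=2$ and fix any data. Under ETH, no algorithm computes $J^*(z)$ up to a fixed additive error, for targets of size $N$, in time
\[
\exp\big(o(\log^2N/\log\log N)\big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: linear inequalities.} Take a formula of size $\nu$. A clause holds exactly when its three literals and two new binary unknowns can sum to $3$. Such a sum lies between $0$ and $5$, so several of these equations can be combined into one, as digits in base $6$. Combine them in groups of about $\sqrt{\nu\log\nu}$, and write each resulting equation as two inequalities. The formula is satisfiable if and only if the system
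\begin{equation}\label{knap}
\sum_{j=1}^{3\nu}a_{ij}\sigma_j\le b_i,\qquad i=1,\dots,k,
\end{equation}
has a solution $\sigma\in\{0,1\}^{3\nu}$. Here $k=O(\sqrt{\nu/\log\nu})$, and $a_{ij},b_i$ are integers of modulus $2^{O(\sqrt{\nu\log\nu})}$.

\emph{Step 2: the labels.} Divide the nodes $1,\dots,m$, where $m=18k\nu$, into $3\nu$ blocks of $6k$ consecutive nodes. For a real labeling $s$ supported on these nodes, let $H_s$ be the Poisson extension of $\gamma_s$, even in $y_2$. Put $\mu_s=-\partial_2H_s(\cdot,0+)$. Then $-\Delta H_s$ is the measure with density $2\mu_s$ on the axis, and
\[
\mu_s(y_1)=-\frac1\pi\int_0^\infty\frac{\gamma_s(x)}{(x-y_1)^2}\,dx\qquad(y_1<0).
\]

We claim that, on labelings supported in one block, the linear map $s\mapsto(\mu_s(-i))_{i\le k}$ has a right inverse of norm $m^{O(k)}$. It suffices to bound its transpose from below. Let $S(x)=\sum_iq_i(x+i)^{-2}$, and suppose $|\int\omega(x-l)S(x)\,dx|\le1$ for all $l$ in the block. The mean value theorem at every third node gives $2k$ points of $[0,m+1]$, at mutual distance at least $1$, where $|S|\le1$. The polynomial $P=S\prod_i(x+i)^2$ has degree at most $2k-2$. Lagrange interpolation at these points gives $|q_i|\le|P(-i)|\le m^{O(k)}$, which proves the claim.

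On block $j$, solve $\mu_s(-i)=-10a_{ij}$ for $i\le k$. Move each entry by at most $2$ to a nonzero integer $t_l$. Allow the labels $0$ and $t_l$ at a node $l\in\{1,\dots,m\}$, and only $0$ elsewhere. On an edge inside a block allow only $(0,0)$ and $(t_l,t_{l+1})$.

Legal labelings now correspond to vectors $\sigma\in\{0,1\}^{3\nu}$, through $s_l=\sigma_jt_l$ on block $j$. Since $\frac2\pi\int_0^\infty(x+i)^{-2}dx<1$,
\[
\Big|\mu_s(-i)+10\sum_ja_{ij}\sigma_j\Big|\le1 .
\]
By the Poisson formula there is a large integer $A=2^{O(\sqrt{\nu\log\nu})}$ with the following properties for all legal $s$. It bounds $m^2$, $|10b_i+5|$ and $|H_s|$, it bounds $|\mu_s'|$ on $(-\infty,-\frac12]$, and
\[
|\mu_s(y_1)|+|\partial_1^2H_s(y)|\le\frac A{1+y_1^2}\qquad(0<|y_2|\le1).
\]

\emph{Step 3: the function $\gamma_*$.} Let $I_i=(-i-\frac1A,-i+\frac1A)$. Put $\mu_*=10b_i+5$ on $I_i$, and $\mu_*=2A/(1+y_1^2)$ off these intervals. Then $\mu_*+\mu_s\ge A/(1+y_1^2)$ off the intervals. On $I_i$,
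\begin{equation}\label{sign}
\begin{aligned}
\mu_*+\mu_s&\ge3&&\text{if inequality $i$ of \eqref{knap} holds},\\
\mu_*+\mu_s&\le-3&&\text{if it fails}.
\end{aligned}
\end{equation}
With $\tau=A^{-3}$, define
\[
H_*(y)=-\frac1\pi\int_\R\log|y-(x,0)|\,\mu_*(x)\,dx,\qquad V_*(y)=\frac1{2\tau}\int_{-\tau}^\tau H_*(y_1,y_2+t)\,dt .
\]
Both functions are bounded in modulus by $CA\log(2+|y|)$. We have $-\Delta V_*=\tau^{-1}\mu_*\chi_{\{|y_2|<\tau\}}$. Since $|\partial_2H_*|\le2A$, we also have $|V_*-H_*|\le2A^{-2}$. Take $\gamma_*=V_*(\cdot,0)$ and $M=A^5$. Interior estimates give $\|\gamma_*\|_{C^{1,\alpha}(R)}\le CA^4\le M$, so this is a pattern of size $M$.

\emph{Step 4: a solution makes the test accept.} Let $s$ correspond to a solution of \eqref{knap}. Put $\vartheta(t)=t^2/(2\tau)$ for $|t|\le\tau$ and $\vartheta(t)=|t|-\tau/2$ otherwise. Set
\[
V(y)=V_*(y)+H_s(y_1,\vartheta(y_2)).
\]
This function is $C^1$, has trace $\gamma_*+\gamma_s$, and is harmonic for $|y_2|>\tau$. For $|y_2|<\tau$, the Laplacian of its second term is $(1-\vartheta'^2)\partial_1^2H_s+\tau^{-1}\partial_2H_s$. Using $\partial_2^2H_s=-\partial_1^2H_s$, we find there
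\[
\big|-\Delta V-\tau^{-1}(\mu_*+\mu_s)\big|\le\frac{2A}{1+y_1^2}.
\]
Thus $0\le-\Delta V\le4A^4\le M$, and the test accepts.

\emph{Step 5: acceptance gives a solution.} Take $s,c,W$ from Proposition \ref{test}(ii), and suppose that inequality $i$ fails. Identify $\R^2$ with $\mathbb C$, let $\xi$ be the midpoint of $I_i$, and put $D=B_\Lambda\setminus(\R\setminus I_i)$. With principal branches, define
\[
B(y)=\operatorname{Re}\sqrt{A^{-2}-(y-\xi)^2}-|y_2|,\qquad Z(y)=\operatorname{Re}\,(y-\xi+A^{-1})^{1/4}.
\]
We have $0\le B\le B(\xi)=1/A$, and $B=0$ on $\R\setminus I_i$. In $D$, the measure $-\Delta B$ has density $2$ on $I_i$. By \eqref{sign}, the function
\[
U=c+H_*+H_s+B-W
\]
is subharmonic in $D$. It satisfies $|U-B|\le3A^{-2}$ on $R$. Since $W\ge0$, it also satisfies $U\le2M^2$ on $\partial B_\Lambda$.

The function $Z$ is nonnegative and harmonic in $D$, with $Z\ge M^4/2$ on $\partial B_\Lambda$ and $Z(\xi)\le1$. The maximum principle gives $U\le3A^{-2}+4M^{-2}Z$. Hence
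\[
A^{-1}-3A^{-2}\le U(\xi)\le4A^{-2},
\]
which is false for $A>7$. So $s$ corresponds to a solution of \eqref{knap}.

By Lemma \ref{advice}, satisfiability is decided in $2^{o(\nu)}$ steps with oracle calls on targets of size $N$, where $\log N=O(\sqrt{\nu\log\nu})$. For such $N$ we have $\log^2N/\log\log N=O(\nu)$. An algorithm as in the statement would therefore contradict ETH.
\end{proof}

By \eqref{stab}, the values of (P) and $(P^\varepsilon)$ differ by at most $CN\varepsilon$. Both theorems thus hold also for the smooth problem $(P^\varepsilon)$ with $\varepsilon=1/N$.

\section{Approximation of the Planar Problem}

In this section $n=2$, the data are polynomial-time computable, and $z$ is a target of size $N$. We may assume that $N$ is large. Put
\[
\ell=\log N,\qquad h=N^{-16},\qquad\sigma=h^{1/4},\qquad\varepsilon=h^{24}.
\]

\subsection{A discrete problem}
Fix a square $Q_0=[-2^j,2^j]^2$ with $\overline\Omega$ in its interior. A \emph{pixel} is a closed square of the grid $h\Z^2$ in $Q_0$. It is \emph{inner} if it lies in $\Omega$. Let $\Omega_h$ be the interior of the union of the inner pixels.

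There is one unknown for each vertex and each side of an inner pixel. The vertex values define a continuous piecewise bilinear function $U$. The side values are the normal components of a Raviart--Thomas field $q$; that is, on each pixel $q_i$ is an affine function of $x_i$ alone.

The \emph{cost} of an inner pixel $P$ with center $x_P$ is the infimum of
\[
\tfrac12h^2\big((U(x_P)-z(x_P))^2+\lambda\Phi^2\big)
\]
over all $\Phi\in[-f_-(x_P),f_+(x_P)]$ for which $(U(x_P),\dv q+\Phi)$ is within $\sigma$ of the graph of $\beta(x_P,\cdot)$. The cost is set to $+\infty$ unless
\begin{gather*}
|q-\nabla U|\le\sigma,\quad|\nabla U|\le1/\sigma\quad\text{on }P,\\
|U-g|\le\sigma\quad\text{at the vertices of $P$ on }\partial\Omega_h .
\end{gather*}
We use maximum norms and replace the values of the data by rationals within $h$. The cost is then an exactly computable function of eight unknowns. The total cost is its sum over the inner pixels.

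\begin{lemma}\label{disc}
{\rm(i)} From an assignment of finite total cost $K$ one obtains $\phi\in U_{ad}$ with $J(\phi)\le K+CN^{-2}$.

{\rm(ii)} Let $u=T(\phi)$. Any assignment within $h^2$ of the vertex values of $u$ and the side means of its normal derivatives has total cost at most $J(\phi)+CN^{-2}$.
\end{lemma}
\begin{proof}
(i) Let $\phi$ be the pointwise projection of the minimizing values $\Phi$ onto $[-f_-,f_+]$, extended by $0$. Solve $\Delta w=\dv q$ with $w-U\in H^1_0(\Omega_h)$. A solution $v\in H^1_0(\Omega_h)$ of $\Delta v=\dv\mathbf f$ satisfies $\|v\|_\infty\le C(|\Omega|)\|\mathbf f\|_\infty$ \cite[Theorem 8.16]{GT}. Hence $|w-U|\le C\sigma$.

The constraints give $\Delta w=b-\tilde\phi$ with $b(x)\in\beta(x,t(x))$ and $|t-w|+|\tilde\phi-\phi|\le C\sigma$. The set $\partial\Omega_h$ lies within $2h$ of $\partial\Omega$, so $|U-T(\phi)|\le C\sigma$ there. Lemma \ref{comp}, applied in both directions, extends this bound to $\Omega_h$. Since $|z|\le N$ and $|\Omega\setminus\Omega_h|\le Ch$, the claim follows.

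(ii) By \eqref{basic}, $q$ and $\nabla U$ are within $Ch^{1/2}$ of $\nabla u$. On $P$, $\dv q$ is within $4h$ of the mean of $\Delta u$. Choose $\Phi$ in the allowed interval and within $Ch$ of the mean of $\phi$. The mean of $\Delta u+\phi$ is within $Ch$ of $\beta(x_P,t)$ for some $t\in u(P)$; take $t=0$ if $u$ has a zero in $P$. So all constraints hold, and Jensen's inequality bounds the cost.
\end{proof}

\subsection{Properties of a nearly optimal state}
The objects in this subsection serve only in the analysis; the algorithm does not know them. Problem $(P^\varepsilon)$ has a minimizer $\phi$. Write $u^\varepsilon=T^\varepsilon(\phi)$, and let $\Pi$ be the projection onto $[-f_-,f_+]$. The standard optimality system (\cite[Chapter 4]{Tr}, compare \cite{BK}) is
\[
\phi=\Pi(-p/\lambda),\qquad-\Delta p+\partial_t\beta^\varepsilon(x,u^\varepsilon)\,p=u^\varepsilon-z,\qquad p\in H^1_0(\Omega).
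\]
The maximum principle gives $|p|\le CN$. Put $u=T(\phi)$. By \eqref{stab}, $|u-u^\varepsilon|\le\varepsilon$ and $J(\phi)\le J^*(z)+CN\varepsilon$.

Lemma \ref{disc}(ii) associates $O(h^{-2})$ numbers with $u$. Among the $h^{-3}$ shifts $t_0\in h^5\Z\cap[0,h^2)$, there is one for which none of these numbers is within $h^5$ of $t_0+h^2\Z$. Round them down to this lattice, and call the result the \emph{reference assignment}. Given $t_0$, each of its entries is determined by any approximation within $h^5$ of the unrounded number.

For a dyadic square $S$ of side $r$, let $B_S$ be the concentric closed disc of radius $2r$. Fix a small constant $r_0>0$. Call $S$ \emph{plain} if $r\le r_0$, $B_S\subset\Omega$, and
\begin{equation}\label{plain}
|u|\le3\varepsilon\ \text{ on the whole disc}\qquad\text{or}\qquad|u|>2\varepsilon\ \text{ on the whole disc}.
\end{equation}
Subdivide $Q_0$ dyadically, stopping at squares that are plain or are pixels. These squares are the \emph{leaves}. Two leaves are adjacent if they share a segment.

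The next lemma shows that each leaf carries little information. Its iteration over nested discs resembles the one used for linear equations in \cite{BH}.

\begin{lemma}\label{code}
There is a procedure, running in time $N^{O(1)}$ with access to $z$, that recovers the reference assignment on any leaf $S\subset\Omega$ from a suitable string of $O(\ell^4)$ bits.
\end{lemma}
\begin{proof}
For a pixel, list the eight values. For a plain square of side $r$, the string records $S$, $t_0$, the case of \eqref{plain} and the sign of $u$. It then suffices to recover $u$ within $C\varepsilon$ on the concentric disc of radius $r$. Indeed, difference quotients with step $\varepsilon^{1/2}$ give $\nabla u$ on $S$ within $C\varepsilon^{1/4}=Ch^6$. In the first case of \eqref{plain}, use the approximation $0$.

In the second case, $u^\varepsilon$ has one sign on $B_S$ and $|u^\varepsilon|>\varepsilon$. So $X=(u^\varepsilon,p)$ solves
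\[
\Delta X=\mathcal N(X):=\big(\pm f_\pm-\Pi(-X_2/\lambda),\ z-X_1\big),
\]
and $\mathcal N$ has Lipschitz constant $\max(1,1/\lambda)$. Let $k=\lceil C\ell\rceil$, and let $D_j$ be the concentric disc of radius $(2-j/k)r$, $0\le j\le k$. With $\Gamma=\frac1{2\pi}\log|\cdot|$, write
\[
X=H_j+\Gamma*(\chi_{D_j}\mathcal N(X))\quad\text{in }D_j .
\]
Here $H_j$ is harmonic and bounded by $CN$. Truncating its Fourier series, we approximate it within $\varepsilon$ on $D_{j+1}$ by a harmonic polynomial $\tilde H_j$ of degree $O(\ell^2)$. In the variable scaled to $D_j$, each coefficient needs $O(\ell)$ bits. The string lists these $k$ polynomials.

Start from $X^0=0$. Let $X^{j+1}$ be a step function on $D_{j+1}$, computed by quadrature, within $\varepsilon$ of $\tilde H_j+\Gamma*(\chi_{D_j}\mathcal N(X^j))$. If $r_0$ is small in terms of $\lambda$, the errors $e_j=\sup_{D_j}|X^j-X|$ satisfy $e_{j+1}\le e_j/2+2\varepsilon$. Hence $e_k\le5\varepsilon$.
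\end{proof}

We now use the subharmonicity of $|u|$. The argument is a deterministic variant of the walk on spheres, which Binder and Braverman \cite{BB} showed to stop after polylogarithmically many steps in every planar domain.

\begin{lemma}\label{chain}
Every leaf is joined to a pixel that is not inner by a chain of $O(\ell^3)$ adjacent leaves.
\end{lemma}
\begin{proof}
It suffices to join each $x\in\Omega$ to $\partial\Omega$ by a path that meets $O(\ell^3)$ leaves. Suppose a disc $B_\rho(y)\subset\Omega$ satisfies \eqref{plain}. Then every leaf meeting $\overline B_{\rho/2}(y)$ has side at least $\rho/C$, since otherwise its parent would be plain. So $\overline B_{\rho/2}(y)$ meets $O(1)$ leaves. The same is true of any set of diameter at most $h$.

Let $x_0$ be a point of $\{|u|\ge3\varepsilon\}\cup\partial\Omega$ nearest to $x$. Halving the distance to $x_0$ repeatedly, we see that $[x,x_0]$ meets $O(\ell)$ leaves. If $x_0\in\partial\Omega$, we are done. Otherwise put
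\begin{gather*}
v=|u|-2\varepsilon,\qquad D=\{y\in\Omega:v(y)>0\},\\
\rho=\operatorname{dist}(\cdot,\partial D),\qquad\Psi=\sqrt{\log(\rho/\varepsilon^3)} .
\end{gather*}
Where $\rho\ge\varepsilon^2/2$ we have $1\le\Psi^2\le C\ell$.

Let $y\in D$ have $\rho(y)\ge\varepsilon^2$, and let $\bar y\in\partial D$ be nearest to $y$. On the circle $|\xi-y|=\rho(y)/2$,
\[
\Psi(\xi)^2\le\Psi(y)^2+\log\frac{|\xi-\bar y|}{\rho(y)} .
\]
The last term has modulus at most $\log2$ and a fixed positive mean square. Its mean is zero, because the logarithm is harmonic in the plane. Using $\sqrt{1+t}\le1+t/2-t^2/16$ for $|t|\le1$, we find that the mean of $\Psi$ on the circle is at most $(1-\ell^{-2}/C)\Psi(y)$. The mean of $v$ is at least $v(y)$. Hence some $\xi$ on the circle satisfies
\[
\frac{v(\xi)}{\Psi(\xi)}\ge\Big(1+\frac1{C\ell^2}\Big)\frac{v(y)}{\Psi(y)} .
\]
The segment $[y,\xi]$ meets $O(1)$ leaves.

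Repeat this step from $x_0$ as long as $\rho\ge\varepsilon^2$. The ratio $v/\Psi$ starts above $\varepsilon/(C\ell)$ and never exceeds $C$, so there are $O(\ell^3)$ steps. At the last point $\rho<\varepsilon^2$ and $v\ge\varepsilon/(C\ell)$. Since $v$ is Lipschitz, the nearest point of $\partial D$ is not a zero of $v$. It therefore lies on $\partial\Omega$.
\end{proof}

\subsection{The algorithm}
We need the following result of Lipton and Tarjan \cite[Lemma 2]{LT}. If a planar graph with nonnegative vertex weights has a spanning tree of radius $k$, then one can remove at most $2k+1$ vertices so that each remaining component carries at most two thirds of the total weight. The idea of running a dynamic program over all regions with short descriptions is taken from Adamaszek and Wiese \cite{AW}.

\begin{theorem}\label{upper}
Let $n=2$ and let the data be polynomial-time computable. Given a target of size $N$, one can compute in time $\exp(O(\log^8N))$ the value $J^*(z)$ within $1/N$, and a control $\phi\in U_{ad}$ with $J(\phi)\le J^*(z)+1/N$.
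\end{theorem}
\begin{proof}
For a set $D$ of inner pixels, its \emph{frontier} is the set of unknowns that it shares with the other inner pixels. We first show that the inner pixels can be split recursively in two, down to single pixels, so that each piece, together with the reference values on its frontier, has a description of $O(\ell^8)$ bits.

The adjacency graph of the leaves is planar and connected. The pixels that are not inner form a bounded number of connected groups, at most one for each component of $Q_0\setminus\Omega$. Contract each group to a vertex. By Lemma \ref{chain}, the resulting planar graph has diameter $O(\ell^3)$.

Begin by splitting off the connected components of the set of inner pixels one at a time, in the lexicographic order of their first pixels. Given a component $D$, put weight $1$ on its leaves and $0$ on all other vertices, and apply the separator result. Split off, one at a time, the $O(\ell^3)$ separator leaves that lie in $D$. Then split off the components of the remainder in lexicographic order, and treat each of them in the same way. This recursion has $O(\ell)$ levels. Each separator leaf is split into pixels by repeated halving.

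A piece inside a separator leaf is a rectangle, and Lemma \ref{code} describes its values. Any other piece is determined by its history. This consists of $O(\ell^4)$ separator leaves and, for each level, one pixel marking a component.

Because $\partial\Omega$ is smooth and $h$ is small, two inner pixels that share only a corner have a common inner neighbor. So every frontier unknown lies on a side between the piece and another inner pixel. By construction, such a side belongs to a separator leaf in the history. Lemma \ref{code} therefore describes all frontier values with $O(\ell^8)$ bits, and the description can be decoded in time $N^{O(1)}$.

The algorithm decodes all strings of this length and lists the well-formed outputs. These are pairs $(D,b)$, where $b$ gives values on the frontier of $D$. It computes a number $K(D,b)$ for each pair, in order of increasing $|D|$.
\begin{itemize}
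\item If $D$ is a pixel, $K(D,b)$ is its least cost over all values, with $O(\ell)$ digits, of the remaining unknowns.
\item Otherwise $K(D,b)$ is the least value of $K(D_1,b_1)+K(D_2,b_2)$ over listed pairs such that $D_1,D_2$ partition $D$ and any two of $b,b_1,b_2$ agree on their common unknowns. It is $+\infty$ if there are no such pairs.
\end{itemize}

By induction, every finite $K(D,b)$ is the cost on $D$ of an assignment extending $b$, which the algorithm stores. For the pieces constructed above, with their reference values, $K(D,b)$ is at most the cost on $D$ of the reference assignment. Take $D$ to be the set of all inner pixels. Lemma \ref{disc} shows that the computed value is within $CN^{-2}$ of $J^*(z)$, and it yields a control with $J(\phi)\le J^*(z)+CN^{-2}$. The list has $\exp(O(\ell^8))$ entries, which gives the running time.
\end{proof}

\section{Conclusion}

Under ETH, the existence and approximation results of \cite{BK} cannot be turned into a polynomial-time global method, for any data considered here and any $n\ge2$. For $n\ge3$ the problem is NP-hard. In the plane, for polynomial-time computable data, a quasi-polynomial method exists and needs no regularity or nondegeneracy of the free boundary.

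Two questions remain open. The planar bounds leave the power of $\log N$ between $2$ and $8$. Also, the hard targets have amplitude growing like a power of $N$, and the lower bounds say nothing about targets that stay in a fixed bounded subset of $L^\infty(\Omega)$.

\end{document}
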